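# The Efficiency Bound for a Mean Curve From Repeated Measurements With Stationary Diffusion Errors

Claude

*Autonomous unpublished manuscript*

Suppose that $m$ independent units are measured at equally spaced points $0=x_0<\cdots<x_n=1$, each following the model $y(x_j)=f(x_j)+\varepsilon(x_j)$, where $\varepsilon$ is a stationary process with variance $\sigma^2$ and correlation function $\rho$. Hart and Wehrly (1986) showed that a kernel estimator of $f(x)$ has mean squared error asymptotic to $\sigma^2/m$. We ask whether stationarity can be used to lower this leading term. For strictly stationary errors satisfying an eighth-moment condition, we construct an estimator that is exactly unbiased at the design points for every $f$ and has variance at most $\{\sigma^2+O(m^{-1/4})\}/m$.

When the errors form a mean-reverting diffusion with unknown smooth coefficients and volatility bounded away from zero and infinity, we find the smallest possible leading term. The estimator attains it as $n,m\to\infty$ at arbitrary relative rates. If the volatility is not constant, $\sigma^2$ is replaced by $2\sigma^2\int_0^\infty e^{-2t}\rho(t)\,dt$, which equals $\sigma^2/(1+\alpha/2)$ when $\rho(t)=e^{-\alpha|t|}$. If the volatility is constant, the bound exceeds this expression and solves a quadratic variational problem. Within this class of errors, the sample mean is efficient only for the Gaussian Ornstein–Uhlenbeck process.

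KEY WORDS: Growth curves; Correlated data; Control variates; Semiparametric efficiency; Stationarity.

## 1. INTRODUCTION

Consider a random sample of $m$ experimental units, on each of which a response is recorded at the same values of a controlled variable $x\in[0,1]$. The object of interest is the population mean response $f(x)$. Hart and Wehrly (1986) took the errors within a unit to have a stationary covariance and estimated $f$ by smoothing the sample means $\bar y(x_j)$. When the correlation function has a corner at 0, their Theorem 3 shows that the optimum bandwidth lowers the mean squared error (MSE) from $\sigma^2/m$ by an amount of order $m^{-4/3}$.

Later work has mostly dropped stationarity and kept the leading term. Benhenni and Degras (2011) obtained it for local polynomial estimators. Cai and Yuan (2011) and Berger, Hermann, and Holzmann (2024) determined minimax rates, and the latter showed that, for dense designs, linear smoothers have the same Gaussian limit as the mean of the complete curves.

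Hart and Wehrly adopted stationarity to simplify their exposition. It is, however, a restriction on the data, and the reduction to sample means makes little use of it. Does stationarity carry information about $f$, and if so, how much?

We answer this question for diffusion errors, a class that includes the exponential correlation used in Hart and Wehrly's numerical study. Unless the errors are Gaussian, the leading term can be reduced. Whenever the volatility depends on the level of the error, however weakly, the best possible leading term is

$$\frac{2\sigma^2}{m}\int_0^\infty e^{-2t}\rho(t)\,dt. \tag{1.1}$$

A single estimator attains the bound throughout the class. It requires neither smoothness of $f$ nor knowledge of the error law, and it remains unbiased for strictly stationary errors that are not diffusions.

The tools we use have a long history. That non-normality can improve the estimation of a shift goes back to Stein (1956); see also Im and Schmidt (2008). The closest antecedent of our construction is that of Peng and Schick (2005), who improved empirical estimators for a bivariate law with equal marginals by regressing on contrasts of mean zero. Bickel, Ritov, and Wellner (1991) treated known marginals. Sample splitting was used by Schick (1986), and it was combined with regularized control variates by Oates, Girolami, and Chopin (2017). Hansen and Scheinkman (1995) derived moment conditions from the stationarity of a Markov process, and Florens-Zmirou (1993) estimated volatility from closely spaced increments. To our knowledge, the bound (1.1), its dependence on whether the volatility is constant, and its attainability for arbitrary $f$ are new.

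The model is given in Section 2 and the estimator in Section 3. Section 4 contains the theorems. Section 5 evaluates the bound for Hart and Wehrly's examples, and Section 6 discusses limitations.

## 2. THE MODEL

We observe

$$y_i(x_j)=f(x_j)+\varepsilon_i(x_j),\qquad i=1,\ldots,m,\quad x_j=j/n,\quad j=0,\ldots,n, \tag{2.1}$$

where $m\ge4$ and $f$ is arbitrary. The $\varepsilon_i$ are independent copies of a process $\varepsilon$ on $[0,1]$ with mean 0, variance $\sigma^2$, and correlation function $\rho$. Write $\|\cdot\|_q$ for the $L^q$ norm of a random variable or vector, and put

$$[\varepsilon]_q=\sup_t\|\varepsilon(t)\|_q+\sup_{s\ne t}\frac{\|\varepsilon(t)-\varepsilon(s)\|_q}{|t-s|^{1/2}} .$$

*Condition S.* The process $\varepsilon$ is strictly stationary, and $[\varepsilon]_8\le M$.

This strengthens Hart and Wehrly's assumptions in two ways. They required stationarity only of the covariance, and their Lipschitz condition on $\rho$ gives only $[\varepsilon]_2<\infty$. The efficiency results concern a smaller class.

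*Condition D.* The process $\varepsilon$ has mean 0 and is the stationary solution of

$$d\varepsilon(t)=b(\varepsilon(t))\,dt+a(\varepsilon(t))^{1/2}\,dW(t), \tag{2.2}$$

where $W$ is a Brownian motion. The functions $a$ and $b$ are infinitely differentiable with bounded first derivatives, $0<\inf a\le\sup a<\infty$, and $\limsup_{|z|\to\infty}b(z)/z<0$.

We call $a$ the volatility. Under Condition D the process is reversible, and its stationary density

$$\nu(z)\propto a(z)^{-1}\exp\int_0^z 2b/a$$

has sub-Gaussian tails. Condition S holds for some $M$. Equation (2.2) defines $\rho(t)$ for all $t$, and $\rho'(0+)=-Ea(\varepsilon(0))/(2\sigma^2)<0$. The correlation function is therefore of the type covered by Hart and Wehrly's Theorem 3.

If $b(z)=-\alpha z$, then $\rho(t)=e^{-\alpha|t|}$ for every choice of $a$. If in addition $a$ is constant, $\varepsilon$ is the Gaussian Ornstein–Uhlenbeck process.

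## 3. THE ESTIMATOR

We begin with an informal argument. The residual $y_i(x)-\bar y(x)$ equals $\varepsilon_i(x)-\bar\varepsilon(x)$, whatever $f$ may be. Its squared increments near $x$ estimate approximately $a(\varepsilon_i(x))$. A plot of local volatility against residual, with one point per unit, therefore traces the graph of $a$ shifted by $\bar\varepsilon(x)$. The same plot at $x'$ traces the same graph shifted by $\bar\varepsilon(x')$. Unless the graph is flat, aligning the plots reveals $\bar\varepsilon(x)-\bar\varepsilon(x')$, and only a common constant remains to be estimated.

The following construction makes this comparison without estimating $a$.

Let $(l_k,\omega_k,\phi_k)$, $k=1,2,\ldots$, enumerate all triples consisting of a positive integer $l$, a point $\omega\in\mathbb Q^2$, and a function $\phi\in\{\cos,\sin\}$. Fix $s_k>0$ with $\sum s_k^2\le1$, and define

$$g_k(u)=\frac{s_k\,\phi_k(\omega_k\cdot u)}{(1+|\omega_k|)^2}\quad(u\in\mathbb R^2),\qquad w_{kj}=\int_{x_{j-1}}^{x_j}\cos(\pi l_kt)\,dt .$$

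Then $g_k$, its gradient, and its Hessian are bounded in norm by $s_k$. Also $|w_{kj}|\le1/n$ and $\sum_{j=1}^nw_{kj}=0$.

Divide the units into groups $A$ and $B$ of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. For $j=1,\ldots,n$, let

$$U_{ij}=\big(y_i(x_{j-1}),\ n^{1/2}\{y_i(x_j)-y_i(x_{j-1})\}\big).$$

Let $r_{ij}$ be $U_{ij}$ minus its average over the group containing $i$, and let $\hat J_{kj}$ be the average of $\nabla g_k(r_{ij})$ over that group. Define $\hat Z_i\in\mathbb R^m$ by

$$\hat Z_{ik}=\sum_{j=1}^nw_{kj}\{g_k(r_{ij})-\hat J_{kj}\cdot r_{ij}\},\qquad k=1,\ldots,m. \tag{3.1}$$

Let $\hat Z^A$ and $\bar y^A$ be the averages of $\hat Z_i$ and $y_i$ over $A$. For a design point $x$, let $\hat\beta^A$ minimize

$$|A|^{-1}\sum_{i\in A}\{y_i(x)-\bar y^A(x)-\beta\cdot\hat Z_i\}^2+\lambda|\beta|^2,\qquad \lambda=m^{-1/6}. \tag{3.2}$$

Define $\hat Z^B$ and $\hat\beta^B$ in the same way. The estimator is

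$$\tilde f(x)=\bar y(x)-\frac{|B|}m\,\hat\beta^A\cdot\hat Z^B-\frac{|A|}m\,\hat\beta^B\cdot\hat Z^A. \tag{3.3}$$

## 4. MEAN SQUARED ERROR OF $\tilde f(x)$

We first state the results and then comment on them. Proofs are in the Appendix.

*Theorem 1.* Assume Condition S. For all $n$, $m$, and $f$, and at every design point $x$, the estimator $\tilde f(x)$ is unbiased, and the law of $\tilde f(x)-f(x)$ does not depend on $f$. Moreover,

$$m\operatorname{var}\tilde f(x)\le\sigma^2+Cm^{-1/4},$$

where $C$ depends only on $M$.

Under Condition D, put

$$V_0=2\sigma^2\int_0^\infty e^{-2t}\rho(t)\,dt<\sigma^2. \tag{4.1}$$

If $a$ is not constant, define $V(x)=V_0$ for all $x$. If $a$ is constant, define

$$
\begin{aligned}
V(x)=V_0+\sup_v\Big[\,&2v(x)-2\tau e_v+\frac{1-2\tau}a\,e_v^2\\
&-\frac I2\{v(0)^2+v(1)^2\}-\frac1a\int_0^1(v'^2+Kv^2)\Big].
\end{aligned}\tag{4.2}
$$

The supremum is over smooth $v$ with $\int_0^1v=0$, and

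$$e_v=v(0)+v(1),\quad \tau=\frac{2(\sigma^2-V_0)}a,\quad I=\frac{4Eb(\varepsilon(0))^2}{a^2},\quad K=Eb'(\varepsilon(0))^2 .$$

*Theorem 2.* Assume Condition D, and let $n,m\to\infty$ in any manner. Then

$$\max_j\big|m\,\mathrm{MSE}(\tilde f(x_j))-V(x_j)\big|\to0 .$$

In addition, the following hold.

(a) If $a$ is not constant, then $m\max_{j,k}\operatorname{var}\{\tilde f(x_j)-\tilde f(x_k)\}\to0$.

(b) If $a$ is constant, then $V_0<V(x)\le\sigma^2$ for each $x\in[0,1]$, and $V(x)=\sigma^2$ if and only if $b$ is linear.

To state the optimality of $\tilde f$, let $d(P,P')$ be the infimum of $[\varepsilon-\varepsilon']_2$ over all couplings of two error laws $P$ and $P'$.

*Theorem 3.* Let the error law $P$ satisfy Condition D, fix $x\in[0,1]$, and allow estimators $T$ to use the complete curves $\{y_i(t):0\le t\le1\}$.

(a) If $T$ is unbiased for $f(x)$ for all $f$ and all error laws satisfying Condition D, then under $P$ we have $\operatorname{var}T\ge V(x)/m$ for every $m$.

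(b) Fix $f_0$, and fix $M$ greater than the value of $[\varepsilon]_8$ under $P$. Let $\mathcal N_\delta$ consist of the pairs $(f,P')$ such that $f-f_0$ and its first two derivatives are bounded by $\delta$, $P'$ satisfies Condition S, and $d(P,P')\le\delta$. For every $\delta>0$,

$$\liminf_{m\to\infty}\ \inf_T\ \sup_{\mathcal N_\delta}\ m\,\mathrm{MSE}(T)\ge V(x),$$

where the infimum is over all estimators of $f(x)$. On the other hand,

$$\lim_{\delta\to0}\ \limsup_{n,m\to\infty}\ \sup_{\mathcal N_\delta}\ \max_j\{m\,\mathrm{MSE}(\tilde f(x_j))-V(x_j)\}\le0 .$$

*Remarks.*

1. Hart and Wehrly called $\bar y(x)$ the minimum variance unbiased estimator. Among estimators unbiased for all errors satisfying Condition D, it has minimum variance at the Gaussian Ornstein–Uhlenbeck process. At every other law in the class, $\tilde f(x)$ has smaller variance for large $n$ and $m$.

2. The gain is not available to linear smoothers. With $b(z)=-\alpha z$ and $\sigma^2$ fixed, the MSE of a linear estimator is the same for every $a$, whereas the bound is $\sigma^2$ for constant $a$ and $\sigma^2/(1+\alpha/2)$ for all other $a$.

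3. When $f$ is known to be constant and $\rho(t)=e^{-\alpha|t|}$, the best linear unbiased estimator of that constant has variance $\sigma^2/\{m(1+\alpha/2)\}$ (Grenander 1950). With nonconstant volatility, an arbitrary function can thus be estimated with the same asymptotic precision. Theorem 2(a) explains why: to first order, the error of $\tilde f$ is the same at every design point.

4. Smoothness of $f$ is needed only between design points. If $f''$ is bounded, linear interpolation of $\tilde f$ has bias $O(n^{-2})$. By (A.8), its MSE is then asymptotic to $V(x)/m$ provided that $m/n^4\to0$. This is weaker than the condition $m/n=O(1)$ in Hart and Wehrly's Theorem 3.

## 5. NUMERICAL RESULTS

Hart and Wehrly used $\rho(t)=e^{-\alpha|t|}$, with $\alpha$ chosen to give correlation .1, .5, or .9 at lag .05. Table 1 compares the bound for $b(z)=-\alpha z$ and nonconstant $a$ with their results for the optimally tuned kernel estimator. The entries for $m=16$ and $m=64$ come from their Table 1, which assumes a continuous record. They depend on the errors only through the covariance.

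*Table 1. Mean Squared Error Divided by $\sigma^2/m$*

| Correlation at lag .05 | .1 | .5 | .9 |
|---|---|---|---|
| $\alpha$ | 46.05 | 13.86 | 2.11 |
| Kernel estimator, $m=16$ | .207 | .468 | .895 |
| Kernel estimator, $m=64$ | .269 | .567 | .931 |
| Kernel estimator, limit as $m\to\infty$, $h\to0$ | 1 | 1 | 1 |
| $\tilde f$, limit as $n,m\to\infty$ | .042 | .126 | .487 |

The advantage of kernel smoothing fades as $m$ grows. That of $\tilde f$ persists, and in the limit it amounts to multiplying the number of units by about 24, 8, and 2. The last row is computed from (4.1) and makes no claim about the performance of $\tilde f$ at $m=16$ or $64$.

## 6. DISCUSSION

The bound jumps when a constant volatility is perturbed. For fixed $n$ and $m$, however, the variance of $\tilde f$ changes continuously. The convergence in Theorem 2 therefore cannot be uniform in $a$, and a nearly constant volatility will require large samples. The functions $g_k$ and the penalty $\lambda$ were chosen for ease of proof, and we have not studied how to choose them in practice.

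The method depends on strict stationarity and can be biased without it. Condition S also excludes independent measurement error added at each design point. We have not determined the bound for that model, for differentiable errors, or for errors that are only covariance stationary.

## APPENDIX: PROOFS OF THEOREMS 1–3

*Proof of Theorem 1.* In this proof $C$ depends only on $M$. Let $u_{ij}$ be $U_{ij}$ computed from $\varepsilon_i$ instead of $y_i$, and let $\bar u_j$ be its group average. Since $r_{ij}=u_{ij}-\bar u_j$, the difference $\tilde f(x)-f(x)$ is a function of the errors alone.

Residuals sum to 0 within a group, so

$$\hat Z^B_k=\sum_jw_{kj}\,|B|^{-1}\sum_{i\in B}g_k(r_{ij}).$$

By stationarity, the inner average has the same expectation for every $j$. Hence $E\hat Z^B=0$. The vector $\hat\beta^A$ is independent of $\hat Z^B$. It is square integrable because $\lambda|\hat\beta^A|^2$ is at most the sample variance of $y_i(x)$ in $A$. The same holds with the groups exchanged, which proves unbiasedness.

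Put $J_k=E\nabla g_k(u_{11})$ and

$$Z_{ik}=\sum_jw_{kj}\{g_k(u_{ij})-J_k\cdot u_{ij}\}.$$

The vectors $Z_i\in\mathbb R^m$ are iid with mean 0. Since $|Z_i|\le1+n^{-1}\sum_j|u_{ij}|$, we have $\|Z_i\|_8\le C$.

Let $\bar J_{kj}$ be the group average of $\nabla g_k(u_{ij})$. The Marcinkiewicz–Zygmund inequality gives

$$\|\bar u_j\|_8\le Cm^{-1/2},\qquad\|\bar J_{kj}-J_k\|_8\le Cs_km^{-1/2},$$

and the Hessian bound gives $|\hat J_{kj}-\bar J_{kj}|\le s_k|\bar u_j|$. Now

$$\hat Z_{ik}-Z_{ik}=\sum_jw_{kj}\{g_k(u_{ij}-\bar u_j)-g_k(u_{ij})+\hat J_{kj}\cdot\bar u_j-(\hat J_{kj}-J_k)\cdot u_{ij}\}.$$

If $Z^A$ is the average of the $Z_i$ over $A$, a Taylor expansion also gives

$$\hat Z^A_k-Z^A_k=\sum_jw_{kj}\{(J_k-\bar J_{kj})\cdot\bar u_j+O(s_k|\bar u_j|^2)\}.$$

By the Hölder and Minkowski inequalities and $\sum s_k^2\le1$,

$$\|\hat Z_i-Z_i\|_4\le Cm^{-1/2},\qquad\|\hat Z^A-Z^A\|_2\le Cm^{-1}, \tag{A.1}$$

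and likewise for $B$.

Let $H_n(\beta)=E\{\varepsilon_1(x)-\beta\cdot Z_1\}^2$, $\Gamma=EZ_1Z_1^{\mathsf T}$, and $c=E\varepsilon_1(x)Z_1$. The minimizer of $H_n(\beta)+\lambda|\beta|^2$ is $\beta_0=(\Gamma+\lambda)^{-1}c$, and comparison with $\beta=0$ shows that $|\beta_0|\le\sigma\lambda^{-1/2}$.

Similarly $\hat\beta^A=(\hat\Gamma+\lambda)^{-1}\hat c$, where $\hat\Gamma$ and $\hat c$ are the averages over $A$ of $\hat Z_i\hat Z_i^{\mathsf T}$ and $\{\varepsilon_i(x)-\bar\varepsilon^A(x)\}\hat Z_i$. By (A.1) and the formula for the variance of an iid average, $\hat\Gamma-\Gamma$ (in Frobenius norm) and $\hat c-c$ have $L^2$ norms at most $Cm^{-1/2}$. From

$$\hat\beta^A-\beta_0=(\hat\Gamma+\lambda)^{-1}\{\hat c-c-(\hat\Gamma-\Gamma)\beta_0\}$$

we obtain $\|\hat\beta^A-\beta_0\|_2\le C\lambda^{-3/2}m^{-1/2}=Cm^{-1/4}$. Since $\hat\beta^A$ is independent of $\hat Z^B$,

$$\|\hat\beta^A\cdot\hat Z^B-\beta_0\cdot Z^B\|_2\le\|\hat\beta^A-\beta_0\|_2\|\hat Z^B\|_2+|\beta_0|\,\|\hat Z^B-Z^B\|_2\le Cm^{-3/4}.$$

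Thus $\tilde f(x)-f(x)$ is within $Cm^{-3/4}$ in $L^2$ of $m^{-1}\sum_i\{\varepsilon_i(x)-\beta_0\cdot Z_i\}$. It follows that

$$m\operatorname{var}\tilde f(x)\le\min_\beta\{H_n(\beta)+\lambda|\beta|^2\}+Cm^{-1/4}. \tag{A.2}$$

Taking $\beta=0$ completes the proof. ∎

*Notation for the remaining proofs.* Assume Condition D, and write $X_t$ for a generic error process. Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\nu)$, and let $L_0^2$ be its subspace of mean-zero functions. Put $\iota(z)=z$ and

$$p=-\nu'/\nu=(a'-2b)/a .$$

Then $p\in L^2_0$ and $\langle p,\iota\rangle=1$.

The transition semigroup $P_t$ has the self-adjoint generator $L\psi=a\psi''/2+b\psi'=(a\nu\psi')'/(2\nu)$, whose null space consists of the constants. Let

$$R=(2-L)^{-1}=\int_0^\infty e^{-2t}P_t\,dt,$$

so that $V_0=2\langle\iota,R\iota\rangle$. Let $\mathcal T$ be the set of smooth $\psi\in L_0^2$ whose derivative has compact support. We use the standard fact that

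$$(2-L)\mathcal T\ \text{is dense in}\ L_0^2. \tag{A.3}$$

To verify it, note that any $\zeta\in L^2_0$ orthogonal to this set is a distributional, hence smooth, solution of $L\zeta=2\zeta$. Multiplying by $\chi^2\zeta\nu$, where $\chi$ is smooth with compact support, and integrating gives $4\int\chi^2\zeta^2\nu\le\int a\chi'^2\zeta^2\nu$. Letting $\chi\to1$ with $\sup|\chi'|\to0$ shows that $\zeta=0$.

Let $\mathcal A$ be the closed span in $L^2(P)$ of the variables $g(X_t)$, with $g\in L_0^2$ and $0\le t\le1$. For a mean-zero $\eta\in L^2(P)$, define its *profile* $\eta_t\in L^2_0$ by

$$\eta_t(X_t)=E(\eta\mid X_t).$$

The map $t\mapsto g(X_t)$ is continuous in $L^2(P)$, so $\langle\eta_t,g\rangle$ is continuous in $t$. An element of $\mathcal A$ whose profile vanishes is 0.

*Lemma 1.* Let $N$ be an independent standard normal variable, and put

$$G_k(z)=Eg_k(z,a(z)^{1/2}N)-z\,E\,\partial_1g_k(X_0,a(X_0)^{1/2}N).$$

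As $n\to\infty$, the variable $Z_{1k}$ computed from $X$ converges in $L^2$ to

$$Z_k^\infty=\int_0^1\cos(\pi l_kt)\,G_k(X_t)\,dt\in\mathcal A .$$

*Proof.* Let

$$u_j^\circ=\big(X_{x_{j-1}},\ a(X_{x_{j-1}})^{1/2}n^{1/2}(W_{x_j}-W_{x_{j-1}})\big).$$

Since $a^{1/2}$ and $b$ are Lipschitz, $\|u_{1j}-u^\circ_j\|_2=O(n^{-1/2})$ uniformly in $j$. We may therefore replace $u_{1j}$ by $u_j^\circ$, and $J_k$ by $J_k^\circ=E\nabla g_k(u_1^\circ)$.

The variables $g_k(u^\circ_j)-J_k^\circ\cdot u^\circ_j-G_k(X_{x_{j-1}})$ are martingale differences with bounded variances. Their sum with weights $w_{kj}$ is thus $O(n^{-1/2})$ in $L^2$. What remains is a Riemann sum for $Z_k^\infty$, and $G_k$ is Lipschitz. Centering $G_k$ does not change the integral, so $Z_k^\infty\in\mathcal A$. ∎

Let $\mathcal C$ be the closed span of the $Z_k^\infty$. The next lemma is the source of the distinction between constant and nonconstant volatility.

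*Lemma 2.* Let $\eta\in L^2(P)$ have mean 0. If $a$ is not constant, then $\eta\perp\mathcal C$ if and only if $\eta_t$ does not depend on $t$. If $a$ is constant, then $\eta\perp\mathcal C$ if and only if every difference $\eta_t-\eta_s$ is a multiple of $p$.

*Proof.* A continuous function on $[0,1]$ is orthogonal to $\cos(\pi lt)$ for all $l\ge1$ exactly when it is constant. Hence $\eta\perp\mathcal C$ if and only if each difference $q=\eta_t-\eta_s$ is orthogonal to every $G_k$.

Put $\kappa=\langle q,\iota\rangle$. Combine the sine and cosine terms, and extend from rational to real frequencies by continuity. The condition becomes

$$\int e^{i\omega_1z}e^{-\omega_2^2a(z)/2}q(z)\nu(z)\,dz=i\omega_1\kappa\int e^{i\omega_1z}e^{-\omega_2^2a(z)/2}\nu(z)\,dz$$

for all real $\omega_1,\omega_2$. Integrate by parts on the right. By uniqueness of Fourier transforms, the condition is equivalent to

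$$q=\kappa\,(p+\omega_2^2a'/2)\quad\text{a.e., for every }\omega_2 .$$

If $a'$ is not identically 0, this forces $\kappa=0$ and $q=0$. If $a'\equiv0$, it says that $q$ is a multiple of $p$. ∎

We next define submodels. Take $\psi\in\mathcal T$ and a smooth function $v$ on $[0,1]$, with $v=0$ unless $a$ is constant. Let $X^\theta$ be the stationary diffusion with volatility $a$ and drift $b+\theta a\psi'$. Its stationary density is $\nu_\theta\propto\nu e^{2\theta\psi}$; call its mean $\mu_\theta$. A curve $f+\theta v+X^\theta$ has mean function $f+\theta v+\mu_\theta$, and its error $X^\theta-\mu_\theta$ satisfies Condition D.

*Lemma 3.* The law of $X^\theta+\theta v$ has a density $\Lambda_\theta$ with respect to $P$. As $\theta\to0$, the ratio $(\Lambda_\theta-1)/\theta$ converges in $L^2(P)$ to

$$S(\psi,v)=2\psi(X_0)+v(0)p(X_0)+\int_0^1\frac{a(X_t)\psi'(X_t)+v'(t)-b'(X_t)v(t)}{a(X_t)^{1/2}}\,dW_t. \tag{A.4}$$

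This variable belongs to $\mathcal A$ and has profile $2\psi+v(t)p$. Furthermore,

$$S(\psi,0)=\psi(X_0)+\psi(X_1)-\int_0^1L\psi(X_t)\,dt. \tag{A.5}$$

*Proof.* By Girsanov's theorem,

$$\log\Lambda_\theta=\log\frac{\nu_\theta(X_0-\theta v(0))}{\nu(X_0)}+\int_0^1\xi_\theta\,dW-\frac12\int_0^1\xi_\theta^2\,dt,$$

where

$$\xi_\theta(t)=a(X_t)^{-1/2}\{(b+\theta a\psi')(X_t-\theta v(t))+\theta v'(t)-b(X_t)\}.$$

The first term is bounded by a constant times $|\theta|(1+|X_0|)$, and $\xi_\theta/\theta$ converges boundedly to the integrand in (A.4). Hence $\theta^{-1}\log\Lambda_\theta\to S(\psi,v)$ in every $L^q$, and $\exp|\log\Lambda_\theta|$ is bounded in every $L^q$ for small $\theta$. The first assertion follows.

For smooth $g$ with compact support, we then have

$$E\{S(\psi,v)g(X_t)\}=\frac d{d\theta}\int g(z+\theta v(t))\nu_\theta(z)\,dz\,\Big|_{\theta=0}=\langle2\psi+v(t)p,\ g\rangle,$$

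which identifies the profile.

For $\phi\in\mathcal T$ and smooth $w$, Itô's formula gives

$$\int_0^1w(t)(a^{1/2}\phi')(X_t)\,dW_t=w(1)\phi(X_1)-w(0)\phi(X_0)-\int_0^1\{w'(t)\phi(X_t)+w(t)L\phi(X_t)\}\,dt .$$

The case $w=1$ proves (A.5). The right side lies in $\mathcal A$, and the functions $a^{1/2}\phi'$ are dense in $L^2(\nu)$. By the Itô isometry, $\int w(t)h(X_t)\,dW_t\in\mathcal A$ for every $h\in L^2(\nu)$. Hence $S(\psi,v)\in\mathcal A$. ∎

Let $\mathcal S$ be the closure of the set of scores $S(\psi,v)$, and let $\mathcal S_0$ be the closure of those with $v=0$.

*Lemma 4.* The space $\mathcal S_0$ consists of the elements of $\mathcal A$ with constant profile, and $\mathcal A$ is the orthogonal sum of $\mathcal C$ and $\mathcal S$.

*Proof.* Elements of $\mathcal S_0$ have constant profile. Conversely, let $\eta\in\mathcal A$ have constant profile, and subtract its projection on $\mathcal S_0$. The remainder has a constant profile $\zeta$ and is orthogonal to (A.5), so $\langle\zeta,(2-L)\psi\rangle=0$ for all $\psi\in\mathcal T$. By (A.3), $\zeta=0$, and the remainder vanishes. This proves the first claim. With Lemma 2, it also proves the second when $a$ is not constant.

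Suppose that $a$ is constant. Lemmas 2 and 3 give $\mathcal S\perp\mathcal C$. If $\eta\in\mathcal A$ is orthogonal to $\mathcal C$, then $\eta_t=\eta_0+u(t)p$, where

$$u(t)=E\{\eta(X_t-X_0)\}=\int_0^tE\{\eta\,b(X_s)\}\,ds+a^{1/2}E(\eta W_t).$$

The functional $h\mapsto E(\eta\int h\,dW)$ is bounded on $L^2[0,1]$, so $u$ belongs to the Sobolev space $H^1$. Formula (A.4) is continuous in $v$ for the $H^1$ norm. It therefore defines an element $S(0,u)\in\mathcal S$ with profile $u(t)p$. Then $\eta-S(0,u)$ has constant profile and lies in $\mathcal S_0$, so $\eta\in\mathcal S$. ∎

Let $\eta^x$ be the projection of $X_x$ on $\mathcal S$. It is continuous in $x$, and Lemma 4 shows that $X_x-\eta^x\in\mathcal C$.

*Lemma 5.* We have $E(\eta^x)^2=V(x)$. If $a$ is not constant, $\eta^x$ does not depend on $x$.

*Proof.* Put $\psi^*=R\iota$ and

$$\eta^*=\psi^*(X_0)+\psi^*(X_1)-\int_0^1L\psi^*(X_t)\,dt. \tag{A.6}$$

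By (A.3) and (A.5), $\eta^*$ lies in $\mathcal S_0$ and has profile $2\psi^*$. For any $\eta\in\mathcal S_0$ with profile $\zeta$,

$$E(\eta\eta^*)=\langle\zeta,(2-L)\psi^*\rangle=\langle\zeta,\iota\rangle=E(\eta X_x).$$

Thus $\eta^*$ is the projection of $X_x$ on $\mathcal S_0$, and

$$E(\eta^*)^2=E(\eta^*X_x)=2\langle R\iota,\iota\rangle=V_0 .$$

If $a$ is not constant, then $\mathcal S=\mathcal S_0$ and the lemma follows.

Now let $a$ be constant. We use

$$E(\eta^x)^2=\sup_{\psi,v}\big[2E\{X_xS(\psi,v)\}-ES(\psi,v)^2\big].$$

Since $S(0,1)\in\mathcal S_0$ by Lemma 4, we may require $\int v=0$. The profiles and (A.5) then give

$$E\{X_xS(\psi,v)\}=2\langle\psi,\iota\rangle+v(x),$$

$$ES(\psi,0)^2=2\langle\psi,(2-L)\psi\rangle,\qquad E\{S(\psi,0)S(0,v)\}=e_v\langle\psi,p\rangle .$$

Maximizing over $\psi$, with the help of (A.3), leaves

$$2v(x)+\tfrac12\big\langle2\iota-e_vp,\ R(2\iota-e_vp)\big\rangle-ES(0,v)^2. \tag{A.7}$$

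Because $L\iota=b=-ap/2$, we have $Rp=(2/a)(\iota-2R\iota)$. Therefore

$$\langle\iota,Rp\rangle=\tau,\qquad\langle p,Rp\rangle=2(1-2\tau)/a .$$

Also $\langle p,p\rangle=I$ and $Eb'(X_0)=\langle b,p\rangle=-aI/2$, so (A.4) yields

$$ES(0,v)^2=\frac I2\{v(0)^2+v(1)^2\}+\frac1a\int_0^1(v'^2+Kv^2).$$

Substituting in (A.7) gives (4.2). ∎

*Proof of Theorem 3(a).* We may assume that $T$ has finite variance. Along a submodel, $E_\theta T=f(x)+\theta v(x)+\mu_\theta$. The derivative of the right side at 0 is $v(x)+2\langle\psi,\iota\rangle=E(X_xS)$, where $S=S(\psi,v)$. Lemma 3, applied to the product of $m$ independent densities, therefore gives

$$E\Big[\{T-f(x)\}\sum_iS(\varepsilon_i)\Big]=E(X_xS).$$

By continuity this holds for every $S\in\mathcal S$. Taking $S=\eta^x$, we obtain

$$E\Big\{T-f(x)-m^{-1}\sum_i\eta^x(\varepsilon_i)\Big\}^2=\operatorname{var}T-V(x)/m. \tag{A.8}$$

The left side is nonnegative. ∎

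*Proof of Theorem 2.* Fix $\gamma>0$. The set $\{X_x-\eta^x:0\le x\le1\}$ is a compact subset of $\mathcal C$. Hence there is a finite collection of finitely supported vectors $\beta$ such that, for each $x$, one of them satisfies

$$\Big\|X_x-\sum_k\beta_kZ_k^\infty\Big\|_2\le V(x)^{1/2}+\gamma. \tag{A.9}$$

Use these vectors in (A.2). By Lemma 1 and $\lambda\to0$, and because $\gamma$ is arbitrary,

$$\limsup_{n,m\to\infty}\ \max_j\{m\operatorname{var}\tilde f(x_j)-V(x_j)\}\le0 .$$

By Theorem 1, Theorem 3(a) applies to $\tilde f$, so each of these differences is nonnegative. This proves the convergence.

Part (a) follows from (A.8), since $\eta^x=\eta^*$ for all $x$.

For (b), the linear part $2v(x)-2\tau e_v$ of (4.2) does not vanish for all admissible $v$. A small multiple of a suitable $v$ therefore gives $V(x)>V_0$.

Since $\eta^x$ is a projection of $X_x$, we have $V(x)\le\sigma^2$, with equality exactly when $X_x\perp\mathcal C$. By reversibility, the profile of $X_x$ is $P_{|t-x|}\iota$. Lemma 2 shows that equality holds if and only if $P_t\iota-\iota$ is a multiple of $p$ for $0\le t\le\max(x,1-x)$.

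This is so when $b$ is linear, since then $p$ and $P_t\iota$ are both multiples of $\iota$. Conversely, differentiating in $t$ and using $L\iota=-ap/2$ shows that $P_tp$ is a multiple of $p$ for small $t$. Hence $Lp=-\alpha p$ for some $\alpha>0$. Then $L\{\iota-ap/(2\alpha)\}=0$. The function in braces has mean 0, so it vanishes, and $b=-\alpha\iota$. ∎

*Proof of Theorem 3(b).* Consider a submodel through $(f_0,P)$ with score $S\ne0$. We first check that it lies in $\mathcal N_\delta$ for small $\theta$. The condition on the mean function is clear.

The law of $X^\theta$ has density proportional to

$$\exp\Big\{\theta S(\psi,0)-\frac{\theta^2}2\int_0^1(a\psi'^2)(X_t)\,dt\Big\}$$

with respect to $P$. By (A.5), this density lies between $e^{-C|\theta|}$ and $e^{C|\theta|}$, where $C$ now depends on the submodel. Thus

$$[X^\theta-\mu_\theta]_8\le e^{C|\theta|}[X]_8+|\mu_\theta|<M$$

for small $\theta$. We can also couple $X^\theta$ and $X$ so that they agree outside an event of probability $O(|\theta|)$. Hölder's inequality then gives $[X^\theta-\mu_\theta-X]_2=O(|\theta|^{3/8})$, as required.

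By Lemma 3, the submodel is differentiable in quadratic mean with information $ES^2$. The estimand has derivative $E(X_xS)$. The local asymptotic minimax theorem (van der Vaart 1998, Theorem 8.11) states that, in such a family, every sequence of estimators has limiting maximum normalized MSE over any neighborhood of $\theta=0$ at least equal to the squared derivative divided by the information. Here that bound is

$$\{E(X_xS)\}^2/ES^2 .$$

Its supremum over all scores is $E(\eta^x)^2=V(x)$, which proves the lower bound.

For the upper bound, let $(f,P')\in\mathcal N_\delta$, and couple the errors so that $[\varepsilon-\varepsilon']_2\le2\delta$. Since $g_k$ and $\nabla g_k$ are Lipschitz with constant $s_k$, the corresponding vectors $Z_1$ and $Z_1'$ satisfy $\|Z_1-Z_1'\|_2\le C\delta$, with $C$ depending only on $M$. Replacing $P$ by $P'$ therefore changes $H_n(\beta)^{1/2}$ by at most $C(1+|\beta|)\delta$, uniformly in $n$, $m$, and $x$.

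Apply (A.2) under $P'$ with the finite collection of vectors in (A.9). Let $n,m\to\infty$, then $\delta\to0$, and finally $\gamma\to0$. ∎
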